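# The High-Dimensional Limit of Sample Adaptive MCMC on Gaussian and Nearly Gaussian Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample Adaptive MCMC (SA-MCMC) keeps $N$ points, fits a proposal to them, and exchanges one of them for a draw from that proposal. We determine how its efficiency depends on $N$ in high dimensions. The proposal is Gaussian with full or diagonal covariance, it has $m$ parameters, and $m/N\to\gamma\in(0,\infty)$. The chain is stationary, and the density ratio between the target and its moment-matched proposal has bounded positive and negative moments and a limiting law.

We prove that the fraction of points surviving $Nt$ iterations converges to the unique solution $\rho(t)$ of a closed equation. In the limit, each point is killed at a log-Gaussian rate whose covariance is $\gamma\rho$ itself. When the target belongs to the proposal family, the number of density evaluations per effective sample converges to $\tau(\gamma)=2\int_0^\infty\rho$. This holds for every function of finitely many coordinates with a finite fourth moment, and every run length $K$ with $N\ll K\le N^{O(1)}$. For these targets, $\tau$ is finite for every $\gamma$, equals $2+\gamma+o(\gamma)$ for small $\gamma$, and equals $e^{\gamma/2+o(\gamma)}$ for large $\gamma$. Importance sampling from a proposal fitted once to $N$ exact draws has weights with second moment $e^\gamma$.

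## 1 Introduction

SA-MCMC (Zhu, 2019) learns its proposal from its current $N$ points and leaves $N$ independent copies of the target exactly invariant. It has no step size. Its main tuning parameter is $N$, and the experiments of Zhu (2019, Appendix 8) study how performance varies with $N$ and the dimension $d$.

Letting $N\to\infty$ in fixed dimension cannot explain this dependence, because the error of the fitted proposal then disappears. That error is of order one when $N$ is proportional to the number $m$ of fitted parameters. In this regime each point changes the log weight of every other point by order $N^{-1/2}$, which is the scaling of a spin glass. The weights remain random in the limit, and they evolve as fast as the points are replaced.

We solve this limit. For a target in the proposal family, the autocorrelation $\rho$ satisfies

$$\rho(t)=E\exp\Big(-\int_0^t e^{X(u)-\gamma/2}\,du\Big),\qquad \operatorname{Cov}(X(u),X(u'))=\gamma\rho(|u-u'|),$$

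where $X$ is a centered Gaussian process.

The proof removes one point and studies its effect on the others. Such an argument usually produces a reaction term, because the point perturbs the others and they act back on it. Here the perturbation is a martingale both forward and backward in time, and the reaction vanishes. A separate smoothing argument carries the limit from $O(N)$ iterations to all polynomial run lengths.

**Related work.** Scaling limits for stationary MCMC go back to Roberts et al. (1997). For ensemble samplers, Chen (2025) finds the scaling of the step size from one-step quantities; see also Albert et al. (2026). Clarté et al. (2022) prove mean-field limits for proposals built from an ensemble, with the dimension fixed. Speagle (2019) suggests using at least about $d(d+1)/2$ chains when a covariance is fitted. Log-normal weights also govern the tuning of pseudo-marginal methods (Doucet et al., 2015), but there the noise is supplied externally. We know of no earlier limit theorem for an exact sampler in which the proposal's estimation error persists and is determined self-consistently.

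Our equation is of the dynamical mean-field type introduced by Sompolinsky and Zippelius (1982) and made rigorous for Langevin spin glasses by Ben Arous and Guionnet (1995). We use the cavity idea (Mézard et al., 1987), likelihood expansions and contiguity (Le Cam, 1960), forward and backward martingales (Lyons and Zheng, 1988), Gaussian interpolation (Kahane, 1985), and the resolvent approach to asymptotic variances (Kipnis and Varadhan, 1986).

## 2 Sample Adaptive MCMC in high dimensions

Let $\pi$ be a positive density on $\mathbb R^d$. For a finite set $S$, let $q(\cdot|S)$ be the Gaussian with mean $\mu(S)$ and covariance $\Pi\Sigma(S)$. Here $\mu(S)$ and $\Sigma(S)$ are the empirical mean and covariance, with divisor $|S|$. The map $\Pi$ is the identity in the *full* case and sets off-diagonal entries to zero in the *diagonal* case. Write $\lambda(\theta;S)=q(\theta|S)/\pi(\theta)$.

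An iteration draws $x\sim q(\cdot|S)$ and forms $S^+=S\cup\{x\}$. It then discards one point $y\in S^+$ with probability $p_y$ proportional to $\lambda_y=\lambda(y;S^+\setminus y)$. This takes one new evaluation of the unnormalized target. We write $S^{(k)}$ for the state after $k$ iterations.

If $S\sim\pi^{\otimes N}$, the joint density of $(S^+,x,y)$ is proportional to

$$\pi^{\otimes(N+1)}(S^+)\,\frac{\lambda_x\lambda_y}{\sum_{\theta\in S^+}\lambda_\theta}.\tag{1}$$

Thus the stationary chain read backward is the same chain, with proposed and discarded points exchanged. Also, the states before and after an iteration are i.i.d. given $S^+$. The transition operator is therefore positive semidefinite on symmetric functions.

Let $q_0$ be the standard Gaussian density, and define

$$\phi(\theta)=\Big(\theta,\ \tfrac1{\sqrt2}\Pi(\theta\theta^T-I)\Big)\in\mathbb R^m,\qquad M(S)=\frac1{|S|}\sum_{\theta\in S}\phi(\theta),\qquad W=\frac{q_0}{\pi}.$$

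Matrices carry the Frobenius inner product, so $\phi$ has identity covariance under $q_0$. We have $m=d(d+3)/2$ in the full case and $m=2d$ in the diagonal case. The algorithm is equivariant under affine maps (coordinatewise ones in the diagonal case), so we standardize the target to have $E_\pi\phi=0$.

We let $d\to\infty$ under two assumptions.

**(A1)** $m/N\to\gamma\in(0,\infty)$, and $S^{(0)}\sim\pi^{\otimes N}$.

**(A2)** $\sup_d E_\pi W^p<\infty$ for every integer $p$, positive or negative. Under $\pi$, $W$ converges in law to a variable $W_\infty$.

A target in the proposal family has $\pi=q_0$ and $W_\infty=1$. Assumption (A2) also allows targets that stay a positive distance from every Gaussian. An example is $\pi(\theta)=q_0(\theta)\prod_j(1+h(\theta_j)/\sqrt d)$, with $h\neq0$ bounded and orthogonal to quadratics under the standard normal law. There $W_\infty$ is log-normal.

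## 3 Theory

**Proposition 1.** *Let $\gamma>0$ and let $W_\infty$ be as in (A2). There is a unique continuous positive definite function $\rho$, with values in $[0,1]$ and $\rho(0)=1$, such that*

$$\rho(t)=E\exp\Big(-W_\infty\int_0^te^{X(u)-\gamma/2}\,du\Big),\qquad t\ge0,\tag{2}$$

*where $X$ is a centered stationary Gaussian process with covariance $\gamma\rho$, independent of $W_\infty$. The quantity $\tau=2\int_0^\infty\rho$ has the following properties.*

1. *It is nondecreasing in $\gamma$, and $2EW_\infty^{-1}\le\tau\le2e^\gamma EW_\infty^{-1}$.*
2. *If $W_\infty=1$, then $\tau=2+\gamma+o(\gamma)$ as $\gamma\to0$.*
3. *If $W_\infty=1$, then $\log\tau=\gamma/2+O(\sqrt{\gamma\log\gamma})$ as $\gamma\to\infty$.*

For a function $f$, let $\bar f_k$ be its average over $S^{(k)}$.

**Theorem 1.** *Assume (A1) and (A2). Fix $t\ge0$ and let $k=\lfloor Nt\rfloor$. Then:*

1. *$|S^{(0)}\cap S^{(k)}|/N\to\rho(t)$ in probability.*
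2. *$\langle M(S^{(0)}),M(S^{(k)})\rangle\to\gamma\rho(t)$ in probability.*
3. *If $\pi=q_0$ and $f$ is a fixed square-integrable function of finitely many coordinates, then $N\operatorname{Cov}(\bar f_0,\bar f_k)\to\rho(t)\operatorname{Var}_\pi f$.*

A limit over $O(N)$ iterations could miss slow modes that dominate a long run. The next theorem excludes this.

**Theorem 2.** *Assume (A1) and (A2). Let $K/N\to\infty$, with $K$ bounded by a fixed power of $N$.*

1. *If $W$ is bounded below by a positive constant independent of $d$, then*
$$\frac Km\,E\Big|\frac1K\sum_{k=1}^KM(S^{(k)})\Big|^2\to\tau.$$
2. *If $\pi=q_0$ and $f$ is a fixed function of finitely many coordinates with $E_\pi f^4<\infty$, then*
$$K\operatorname{Var}\Big(\frac1K\sum_{k=1}^K\bar f_k\Big)\to\tau\operatorname{Var}_\pi f.$$

Thus the effective sample size per iteration tends to $1/\tau$. Result (1) says this on average over the $m$ fitted moments. Result (2) says it for each observable.

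## 4 Discussion

Suppose $\pi=q_0$. For every $\epsilon>0$, about $\epsilon m$ points give a cost per effective sample that is bounded in $d$. There is no critical ratio $m/N$ at which the chain freezes.

The acceptance rate does not reveal this cost, since Lemma 1 below shows that it tends to one for every $\gamma$. The weights do reveal it: the log weight of a current point is asymptotically normal with variance $\gamma$.

Refitting also changes the exponent of the cost. For a proposal fitted once to $N$ exact draws, Appendix 2 gives $\mathrm{KL}(\pi\|q)\to\gamma/2$ and $\int\pi^2/q\to e^\gamma$ in probability. The second quantity is the usual variance inflation of importance sampling. For large $\gamma$, SA-MCMC pays only its square root, up to a factor $e^{o(\gamma)}$. Its variance is therefore on the scale $e^{\mathrm{KL}}$, which Chatterjee and Diaconis (2018) identify as the sample size importance sampling needs merely to be consistent.

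Our results concern the stationary chain with $\gamma$ fixed. They do not bound burn-in or cover runs of superpolynomial length.

## Appendix 1: Proof of the properties of the limit

Throughout, $C$ denotes a constant that may change from line to line.

Let $X$ be centered Gaussian with a bounded, piecewise continuous covariance $\Gamma$, independent of $W_\infty$. Put

$$\lambda(u)=W_\infty e^{X(u)-\Gamma(u,u)/2},\qquad\Phi_t[\Gamma]=Ee^{-\int_0^t\lambda}.$$

Note that $E\lambda(u)=1$. Let $\lambda_\alpha$ correspond to $(1-\alpha)\Gamma_0+\alpha\Gamma_1$. Gaussian integration by parts gives Kahane's formula

$$\Phi_t[\Gamma_1]-\Phi_t[\Gamma_0]=\frac12\int_0^1\!\!\iint_{[0,t]^2}(\Gamma_1-\Gamma_0)(u,u')\,E\big[\lambda_\alpha(u)\lambda_\alpha(u')e^{-\int_0^t\lambda_\alpha}\big]\,du\,du'\,d\alpha.\tag{3}$$

Hence $\Phi_t$ is monotone in $\Gamma$, also when time is restricted to a subset of $[0,t]$. For uniformly bounded kernels,

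$$|\Phi_t[\Gamma_1]-\Phi_t[\Gamma_0]|\le C\iint_{[0,t]^2}|\Gamma_1-\Gamma_0|.\tag{4}$$

*Proof of Proposition 1.* For $\rho$ in the stated class, $t\mapsto\Phi_t[\gamma\rho]$ is nonincreasing and 1-Lipschitz. It is the probability that a Poisson process of random intensity $\lambda$ has no point between two times $t$ apart. Having no point between them is an equivalence relation on times, so this function is positive definite. By (4) and Gronwall's inequality, iteration of the map converges locally uniformly to a unique fixed point.

The iterates started from $\rho=1$ are nondecreasing in $\gamma$. Let $G$ be standard normal. Comparison with the constant kernels $0$ and $\gamma$ gives

$$Ee^{-tW_\infty}\le\rho(t)\le E\exp(-tW_\infty e^{\sqrt\gamma G-\gamma/2}).\tag{5}$$

Integrating proves result (1).

Now let $W_\infty=1$. Apply (3) with $\Gamma_0=0$ and $\Gamma_1=\gamma\rho$, integrate over $t$, and let $\gamma\to0$. By (5), $\rho(t)\to e^{-t}$. The bound $x^2e^{-x}\le3e^{-x/2}$ and comparison with the constant kernel $1$ give the integrable dominating function $3E\exp(-te^{G-1/2}/2)$. Therefore

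$$\frac{\tau-2}\gamma\to\int_0^\infty e^{-t}\iint_{[0,t]^2}e^{-|u-u'|}\,du\,du'\,dt=1.$$

For result (3), let $\gamma\ge2$ and $b=\sqrt{2\log\gamma}$, so that $P(G>b)\le1/(2\gamma)$. Choose $t_0$ with $\rho(t_0)=1-1/\gamma$. The covariance is at least $\gamma-1$ on $[0,t_0]^2$, so

$$1-\frac1\gamma\ge E\exp\big(-t_0e^{\sqrt{\gamma-1}\,G-(\gamma-1)/2}\big)\ge1-\frac1{2\gamma}-t_0e^{b\sqrt\gamma-(\gamma-1)/2}.$$

Thus $\tau\ge t_0\ge(2\gamma)^{-1}e^{(\gamma-1)/2-b\sqrt\gamma}$.

Next let $t_1=\log(2\gamma)\,e^{\gamma/2+b\sqrt\gamma}$. By (5), $\rho(t_1)\le1/\gamma$. Keep only the time intervals $[2jt_1,(2j+1)t_1]$. The covariance is at most $\gamma$ within an interval and at most $1$ between intervals. Compare with the field equal to $G+\sqrt{\gamma-1}\,G_j$ on interval $j$, for independent standard normals $G_j$. Retaining only the intervals with $G_j\ge0$ gives

$$\rho(2kt_1)\le E\big[1-\tfrac12(1-e^{-e^G})\big]^k.$$

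The sum over $k\ge0$ is at most $2E(1+e^{-G})<6$. Hence $\tau\le24t_1$. ∎

## Appendix 2: Estimates for the fitted proposal

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-D})$ for every $D$. We write $Y\prec a$, or $Y=O_\prec(a)$, if $|Y|\le N^\epsilon a$ w.o.p. for every $\epsilon>0$. An $o(1)$ in a statement that holds w.o.p. is bounded by a deterministic null sequence.

We need two published results. The second is stated in the special case that we use.

**Theorem (Tropp, 2011).** *Let $Y$ be a martingale of symmetric $D\times D$ matrices, started at zero, with increments of operator norm at most $R$. The probability that at some time $\|Y\|\ge t$ while its predictable quadratic variation has norm at most $\sigma^2$ is at most $2D\exp(-t^2/(2\sigma^2+2Rt/3))$.*

We apply this after truncating increments on negligible events.

**Theorem (Tikhomirov, 2018).** *Let $X_1,\dots,X_n$ be i.i.d., centered and isotropic in $\mathbb R^m$. Suppose that $E\langle X_1,a\rangle^4\le B$ for unit vectors $a$, and that $2m\le n\le Bm$. Then $\|\sum_iX_iX_i^T\|\le C_B(n+\max_i|X_i|^2)$ with probability at least $1-1/m$.*

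Regard $\mathbb R^d$ as one block of size $s=d$ in the full case, and as $d$ blocks of size $s=1$ in the diagonal case. In both cases $s=O(\sqrt N)$. For $a=(b,A)\in\mathbb R^m$, let $\|a\|_*$ be $\|A\|$ plus the largest Euclidean norm of a block of $b$.

Let $\Psi(a)=\log E_{q_0}e^{\langle\phi,a\rangle}$. Diagonalizing $A$ shows that, for complex $z$ with $|z|\|A\|\le1/2$,

$$\Psi(za)=\tfrac12z^2|a|^2\big(1+O(|z|\|A\|)\big).\tag{6}$$

**Lemma 1.** *Let $S$ consist of $n$ independent draws from $\pi$, with $|n-N|\le\sqrt N$. Let $x,y$ be two further independent draws.*

*(a) We have $\|\langle\phi(x),a\rangle\|_{L^p}\le C_p|a|$ and $\|M(S)\|_*\prec N^{-1/4}$. Both $|\phi(x)|^2/N$ and $|M(S)|^2$ equal $\gamma+o(1)$ w.o.p. The norm of $N^{-1}\sum_S\phi\phi^T$ is $O_\prec(1)$, and it is at most $C$ with probability $1-O(1/N)$.*

*(b) We have $\|\operatorname{Cov}_{q(\cdot|S)}\phi-I\|\prec N^{-1/4}$. For each integer $p\ge1$, $\int\lambda(\theta;S)^p\pi(d\theta)\le C_p$ w.o.p.*

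*(c) W.o.p., $\log\lambda(x;S)=\log W(x)+\langle\phi(x),M(S)\rangle-\gamma/2+o(1)$.*

*(d) There are $a$ and $a_0$, depending only on $(S,y)$, with $|a|+|a_0|\prec N^{-3/4}$ and*
$$\log q(\cdot|S\cup y)-\log q(\cdot|S)=\langle\phi(\cdot),\phi(y)/N+a\rangle+a_0.$$

*(e) If $n\in\{N,N+1\}$, then $\sum_{\theta\in S}\lambda(\theta;S\setminus\theta)=N(1+o(1))$ w.o.p.*

*Proof.* (a) Under $q_0$, $\langle\phi,a\rangle$ is a quadratic polynomial with variance $|a|^2$. Also $|\phi|^2/m$ is a quartic polynomial with mean one and variance $O(1/d)$. Gaussian hypercontractivity bounds their higher moments, and (A2) transfers the bounds to $\pi$ by Cauchy–Schwarz.

In particular, $\langle\phi(x),\phi(y)\rangle$ has $L^p$ norm $O(\sqrt N)$. The off-diagonal part of $|M(S)|^2$ is a degenerate U-statistic. Two applications of Burkholder's inequality bound its $L^p$ norm by $O(N^{-1/2})$.

Each block of $\mu(S)$ has norm $O_\prec(\sqrt{s/N})$. Tropp's theorem with $R,\sigma^2\prec s/N$ gives the same bound for the matrix part of $M(S)$. With $R,\sigma^2\prec1$, it bounds $N^{-1}\sum\phi\phi^T$.

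For the last claim, add an independent Gaussian vector to $\phi$ so that its covariance becomes $CI$. Add further copies if $n<2m$, and apply Tikhomirov's theorem. The added Gaussian data matrix has norm $O(\sqrt N)$ w.o.p., so it can be subtracted again.

(b)–(d) The member of the proposal family with $E\phi=M$ is $q_M=q_0e^{\langle\phi,\eta\rangle-\Psi(\eta)}$. Here $\eta=\eta(M)$ satisfies $\nabla\Psi(\eta)=M$ and $D\eta=(\operatorname{Cov}_{q_M}\phi)^{-1}$, and $q(\cdot|S)=q_{M(S)}$. If $q_M$ has mean $\mu$ and covariance $\Sigma$, then

$$\operatorname{Var}_{q_M}\langle\phi,(b,A)\rangle=\operatorname{tr}(A\Sigma A\Sigma)+|\Sigma^{1/2}(b+\sqrt2A\mu)|^2.$$

For small $\|M\|_*$ we have $\|\Sigma-I\|\le C\|M\|_*$ and $|A\mu|\le\|A\|_F\|M\|_*$. Hence

$$\|D\eta(M)-I\|\le C\|M\|_*.\tag{7}$$

Integrating from $0$ to $M=M(S)$ gives $|\eta-M|\prec N^{-1/4}$. The matrix part of $\eta$ is $(I-\Sigma^{-1})/\sqrt2$, so (6) applies to every fixed multiple of $\eta$. Together with (a) and (A2), this proves (b) and (c).

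For (d), integrate (7) along the increment $\Delta=(\phi(y)-M)/(n+1)$, which satisfies $|\Delta|\prec N^{-1/2}$. Then $\eta$ changes by $\Delta+O_\prec(N^{-3/4})$, and $\Psi(\eta)$ changes by $\langle M,\Delta\rangle+O_\prec(N^{-3/4})$. Finally, $\langle M,\Delta\rangle\prec1/N$ by (a).

(e) Divide $S$ into groups of between $N^{1/4}$ and $2N^{1/4}$ points. For $\theta$ in a group $S'$, (a) and (c) give $\lambda(\theta;S\setminus\theta)=(1+o(1))\lambda(\theta;S\setminus S')$. Given $S\setminus S'$, the latter weights are independent, with mean one and bounded moments. Their average is $1+O_\prec(N^{-1/8})$. A union bound over the groups finishes the proof. ∎

By (b) and Cauchy–Schwarz, an event that holds w.o.p. for independent draws still does so when one draw comes from $q(\cdot|S)$. By stationarity and a union bound, the w.o.p. estimates hold simultaneously over $O(N)$ iterations. In particular, every discard probability satisfies $p_\theta\prec1/N$.

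## Appendix 3: Proof of the scaling limit

### The bath

Fix $T>0$ and $k=\lfloor NT\rfloor$. Let $B_0,B_1,\dots$ be stationary SA-MCMC with $N-1$ points, which we call the *bath*. At step $l$ it proposes $x_l$ and discards $y_l$ from $B_l^+=B_{l-1}\cup x_l$.

Write $M_l=M(B_l)$, $M(t)=M_{\lfloor Nt\rfloor}$ and $Q^B(t,t')=\langle M(t),M(t')\rangle$. For an interval $I\subseteq[0,T]$, define

$$z_l=\frac1N\big[\phi(x_l)-M_{l-1}\big]+\frac1N\Big[\phi(y_l)-\sum_{\theta\in B_l^+}p_\theta\phi(\theta)\Big],\qquad Z_I=\sum_{l/N\in I}z_l.$$

We regard proposing and discarding as separate half-steps. Each bracket is then a martingale difference.

**Lemma 2.** *The projection of $Z_I$ on a deterministic subspace of dimension $O(\sqrt N)$ is $o_P(1)$. So is the operator norm of its matrix part. For every fixed $t\in[0,T]$,*
$$|Z_I|^2=2\gamma|I|+o_P(1),\qquad\langle Z_I,M(t)\rangle=o_P(1).$$

*Proof.* By Lemma 1 and $p_\theta\prec1/N$, the conditional second-moment matrices of $\phi(x_l)$ and $\phi(y_l)$ have norm $O_\prec(1)$. A $D$-dimensional projection of $Z_I$ therefore has predictable variation $O_\prec(D/N)$. Tropp's theorem applies to the matrix part with $R,\sigma^2\prec s/N$.

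Each half-increment has squared norm $(\gamma+o(1))/N$, and the partial sums have maximal norm $O_P(1)$. The cross terms in $|Z_I|^2$ form a martingale. Its predictable variation is $O_\prec(1/N)$ times the square of that maximum. This gives the limit of $|Z_I|^2$.

For the last claim, split $I$ at $t$. The later part, paired with $M(t)$, is a martingale with predictable variation $O_\prec(1/N)$. For the earlier part, write

$$z_l=\overleftarrow z_l+\frac{M_l-M_{l-1}}N,\qquad N\overleftarrow z_l=\big[\phi(y_l)-M_l\big]+\Big[\phi(x_l)-\sum_\theta p_\theta\phi(\theta)\Big].\tag{8}$$

By (1), $\overleftarrow z_l$ is the same martingale increment for the reversed chain, so the same bound applies. The remaining terms telescope to $O_P(1/N)$. ∎

### The effect of one more point

Let $\xi\sim\pi$ be independent of the bath. Let $L_l(\xi)$ be the likelihood ratio of step $l$ when every fitted density $q(\cdot|S)$ in that step is replaced by $q(\cdot|S\cup\xi)$.

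**Lemma 3.** $\sum_{l/N\in I}\log L_l(\xi)=\langle\phi(\xi),Z_I\rangle-\gamma|I|+o_P(1)$.

*Proof.* For $\theta\in B_l^+$, let $\delta(\theta)$ be the change in $\log q(\theta|B_l^+\setminus\theta)$ when $\xi$ is added to the fit. Then

$$L_l(\xi)=e^{\delta(x_l)}\cdot\frac{e^{\delta(y_l)}}{\sum_\theta p_\theta e^{\delta(\theta)}}.$$

Each factor has the form $e^\delta/E'e^\delta$, where $E'$ conditions on $\xi$ and all earlier half-steps. Put $\delta_0=\langle\phi(\xi),\phi(\cdot)\rangle/N$. By Lemma 1, $\delta_0\prec N^{-1/2}$ and $\delta-\delta_0\prec N^{-3/4}$. The logarithm of each factor is therefore

$$\delta-E'\delta-\tfrac12\operatorname{Var}'\delta+O_\prec(N^{-3/2}).$$

For the first factor, this expansion is valid because $\delta$ is a quadratic polynomial of the Gaussian vector $x_l$. Replacing $\delta$ by $\delta_0$ changes the sum by $O_\prec(N^{-1/4})$ plus a martingale with predictable variation $O_\prec(N^{-1/2})$. The linear terms then sum to $\langle\phi(\xi),Z_I\rangle$.

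For a proposal, $\operatorname{Var}'\delta_0=(\gamma+o(1))/N$ by Lemma 1(b). For a discard, $E'\delta_0\prec1/N$, so the variances may be replaced by conditional second moments. The sum $\sum_l\delta_0(y_l)^2$ has terms $O_\prec(1/N)$. It is thus within $o_P(1)$ of both its forward and its backward compensator. Backward in time, $y_l$ is a proposal from $q(\cdot|B_l)$. Hence the discard variances also sum to $\gamma|I|+o_P(1)$. ∎

Define $\lambda^\xi(t)=W(\xi)\exp(\langle\phi(\xi),M(t)\rangle-\gamma/2)$. Given the bath, take three independent objects: a copy of $W_\infty$, a centered Gaussian process $X$ with covariance $Q^B$, and $\zeta\sim\mathcal N(0,2\gamma|I|)$. Define $\lambda$ from $W_\infty$ and $X$ as in Appendix 1.

**Lemma 4.** *Fix times $t_1,\dots,t_r$. Given the bath, a bounded continuous function has the same conditional expectation, up to $o_P(1)$, at*
$$\Big(W(\xi),\ (\langle\phi(\xi),M(t_j)\rangle)_j,\ \langle\phi(\xi),Z_I\rangle,\ \int_I\lambda^\xi\Big)\quad\text{and at}\quad\Big(W_\infty,\ (X(t_j))_j,\ \zeta,\ \int_I\lambda\Big).$$

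*Proof.* First omit the integrals. Let $V$ be a fixed linear combination of $Z_I$ and the $M(t_j)$. It has norm $O_P(1)$, and its matrix part has operator norm $o_P(1)$. By (6),

$$E_{q_0}e^{i\langle\phi,V\rangle}=e^{-|V|^2/2}+o_P(1).$$

Let $e_V$ be $e^{i\langle\phi,V\rangle}$ minus its $q_0$-mean. For an independent copy $V'$, Lemmas 1(a) and 2 give $\langle V,V'\rangle=o_P(1)$. Applying (6) to $V-V'$ gives $\langle e_V,e_{V'}\rangle_{L^2(q_0)}=o_P(1)$. Bounding an operator norm by a Hilbert–Schmidt norm, we obtain for every deterministic $H$

$$E|\langle H,e_V\rangle|^2\le\|H\|_{L^2(q_0)}^2\big(E|\langle e_V,e_{V'}\rangle|^2\big)^{1/2}=o(1)\|H\|_{L^2(q_0)}^2.$$

Take $H=h(W)/W$, with $h$ bounded and continuous. By (A2),

$$E_\pi\big[h(W)e^{i\langle\phi,V\rangle}\big]=Eh(W_\infty)\,e^{-|V|^2/2}+o_P(1).$$

Lemma 2 identifies the covariances. Tightness and Fourier inversion prove the claim without the integrals.

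By reversibility and the spectral theorem,

$$E|M_l-M_{l'}|^2\le|l-l'|\,E|M_1-M_0|^2\le C|l-l'|/N.$$

W.o.p., $\lambda^\xi(t)$ has bounded conditional moments by (6). The conditional mean of $|\lambda^\xi(t)-\lambda^\xi(t')|$ is then at most $C|M(t)-M(t')|$, and the same holds for $\lambda$. Both integrals are therefore approximated, uniformly for large $N$, by Riemann sums on a fixed fine grid. ∎

### One slot of the full chain

In the $N$-point chain, let an accepted proposal take the slot of the point it replaces. Call an iteration a *jump* if it replaces the point in slot 1, and a *bath step* otherwise. Stop after $k$ bath steps.

Let $J$ be the number of jumps, and $\xi_0,\dots,\xi_J$ the successive occupants of slot 1. Let $B_l$ be the contents of the other slots after $l$ bath steps. Write $P$ for the law of this record, including the proposals, and put $\psi_L(x)=\max(-L,\min(x,L))$.

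We compare $P$ with a law $P_0$ having three independent ingredients:

- The bath is the stationary $(N-1)$-point chain.
- The $\xi_j$ are i.i.d. from $\pi$.
- The jump times $u_1<\dots<u_J$ form a rate-one Poisson process on $[0,k/N]$. A jump at time $u$ is inserted after bath step $\lfloor Nu\rfloor$.

**Lemma 5.** *The likelihood ratio $\Lambda=dP/dP_0$ is uniformly integrable, and $P$ is contiguous to $P_0$. If $H$ is any function of the bath with $|H|\le1$, then for fixed $L$,*
$$E_P\big[H\,(1_{\{J=0\}}-\Phi_T[Q^B])\big]\to0,\qquad E_P\big[H\,\psi_L(\langle\phi(\xi_0),M_k\rangle)\big]\to0.$$

*Proof.* With $P_0$-probability tending to one, no two jumps are adjacent. On this event $\Lambda$ is $e^{k/N}$ times the following factors. A bath step with $\xi$ in slot 1 contributes $(1-p_\xi)L_l(\xi)$. A jump from $\xi$ to $\xi'$ contributes $N\lambda_\xi\lambda_{\xi'}/\sum_\theta\lambda_\theta$.

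Let $I_0,\dots,I_J$ be the intervals between jumps. Lemma 1(c), Lemma 1(e) and Lemma 3 give, under $P_0$,

$$\Lambda=(1+o_P(1))\,e^T\prod_{j=1}^J\lambda^{\xi_{j-1}}(u_j)\lambda^{\xi_j}(u_j)\prod_{j=0}^J\exp\Big(-\int_{I_j}\lambda^{\xi_j}+\langle\phi(\xi_j),Z_{I_j}\rangle-\gamma|I_j|\Big).\tag{9}$$

Let $\Lambda^*$ be the product in (9) with the variables of each $\xi_j$ replaced by independent copies $(\lambda_j,\zeta_j)$ from Lemma 4. That lemma, applied given the jump times, lets us replace $\Lambda\wedge R$ by $\Lambda^*\wedge R$ in the required expectations, for any fixed $R$.

Condition on a bath with $\sup_t|M(t)|^2\le\gamma+1$. The factors $e^{\zeta_j-\gamma|I_j|}$ integrate to one. What remains is the density of the following process. The first occupant has its original law and is killed at rate $\lambda_0$. When an occupant is killed at time $u$, its successor is drawn from the original law tilted by $\lambda(u)$, and is killed at its own rate.

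The density of each later jump time, given the preceding one, is at most $\sup E[\lambda(u)\lambda(u')]\le C$. Hence $E[\Lambda^*;J>j]\le(CT)^j/j!$, the process does not explode, and $\Lambda^*$ has mean one. Since $\Lambda^*1_{\{J\le j\}}$ has bounded second moment for each $j$, $\Lambda^*$ is uniformly integrable.

It follows that $\lim_{R\to\infty}\liminf_NE_{P_0}[\Lambda\wedge R]=1$. This gives uniform integrability and contiguity, and removes the truncation. In the process just described, $J=0$ has probability $\Phi_T[Q^B]$. The first occupant's field $X(T)$ is a centered Gaussian, and $\psi_L$ is odd. Both limits follow. ∎

### Closing the equation

*Proof of Theorem 1, results (1) and (2).* Let

$$\sigma=|S^{(0)}\cap S^{(k)}|/N,\qquad Q(t,t')=\langle M(S^{(\lfloor Nt\rfloor)}),M(S^{(\lfloor Nt'\rfloor)})\rangle.$$

By contiguity, $J=O_P(1)$. One point changes $M$ by $O(N^{-1/2})$ w.o.p. Hence $Q-Q^B=o_P(1)$ uniformly, and $\sigma$ is within $o_P(1)$ of a function of the bath.

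Now $\sigma$ is the average over slots of the indicator of being unchanged. For slot 1 this indicator is $1_{\{J=0\}}$. Exchangeability of the slots, (4) and Lemma 5 give

$$E(\sigma-\Phi_T[Q])^2=E\big[(\sigma-\Phi_T[Q])(1_{\{J=0\}}-\Phi_T[Q])\big]\to0.\tag{10}$$

Next define

$$Y_i=\frac1N\sum_{j\ne i}\langle\phi(\theta_i^{(0)}),\phi(\theta_j^{(k)})\rangle,\qquad\bar Y=\frac1N\sum_iY_i.$$

The omitted term $\langle\phi(\theta_i^{(0)}),\phi(\theta_i^{(k)})\rangle/N$ is bounded w.o.p. It equals $\gamma+o(1)$ for an unchanged slot. For a changed slot it is $o_P(1)$, by contiguity and exchangeability. Therefore $\bar Y=Q(0,T)-\gamma\sigma+o_P(1)$, which is within $o_P(1)$ of a function of the bath.

Also $Y_1=\langle\phi(\xi_0),M_k\rangle+o_P(1)$, first under $P_0$ and hence under $P$. Lemma 5 and exchangeability give

$$E\Big[\psi_1(\bar Y)\,\frac1N\sum_i\psi_L(Y_i)\Big]\to0.$$

By Lemma 1(a), $N^{-1}\sum_iY_i^2\le C$ with probability tending to one. On that event the clipped average differs from $\bar Y$ by at most $C/L$. Letting $L\to\infty$ shows that $\bar Y=o_P(1)$. With (10), we obtain

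$$Q(0,T)=\gamma\Phi_T[Q]+o_P(1).$$

Put $e(T)=\limsup_NE\min(1,|Q(0,T)-\gamma\rho(T)|)$. Since $Q$ is bounded w.o.p., (4), stationarity and Fatou's lemma give $e(T)\le CT\int_0^Te$. Gronwall's inequality gives $e=0$, which is result (2). Result (1) follows from (10) and (4). ∎

## Appendix 4: Proof of convergence of autocorrelations

Here $\pi=q_0$. Fix $r$, and write $\theta=\theta^\parallel+\theta^\perp$ for the decomposition into the first $r$ coordinates and the rest. Let $A_l=S^{(0)}\cap S^{(l)}$.

**Lemma 6.** *Let $h$ be a fixed bounded function of $\theta^\parallel$. Then $N^{-1}\sum_{A_k}h\to\rho(T)E_\pi h$ in probability. In the full case, also $|N^{-1}\sum_{A_k}h(\theta)\theta^\perp|\to0$ in probability.*

*Proof.* For the first claim we may assume $E_\pi h=0$. Let $H$ be $h$ or $h\theta^\perp$, and put $w=N^{-1}\sum_{A_k}H$. Then

$$|w|^2=\frac1N\sum_{\theta\in A_k}\langle H(\theta),w\rangle,\qquad\frac1N\sum_{\theta\in S^{(0)}}\langle H(\theta),w\rangle^2\le C\quad\text{w.o.p.}$$

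Let $w^B$ be $w$ without slot 1. Since $|H(\xi_0)|^2/N=o_P(1)$, it suffices to show, for each large $L$, that

$$E_{P_0}\big[\Lambda1_{\{J=0\}}\psi_L(\langle H(\xi_0),w^B\rangle)\big]\to0.$$

For the first claim, resample $\xi_0^\parallel$. For the second, change the sign of $\xi_0^\perp$. Either operation changes $\phi(\xi_0)$ only in a deterministic subspace of dimension $O(s)$. The projections of the $M_l$ on this subspace are $O_\prec(N^{-1/4})$, and the projection of $Z_{[0,T]}$ is $o_P(1)$.

By (9) and uniform integrability, the operation changes $\Lambda1_{\{J=0\}}$ by $o(1)$ in $L^1$. The first expectation vanishes in the limit because $h$ is centered and the clipping is inactive for large $L$. The second vanishes because $\psi_L$ is odd. ∎

*Proof of Theorem 1, result (3).* The functions $f=\theta\cdot v-\operatorname{div}v$, with $v\in C_c^\infty(\mathbb R^r;\mathbb R^r)$, are dense among centered square-integrable functions of $r$ coordinates. Since $N\operatorname{Var}\bar f_l=\operatorname{Var}_\pi f$, it suffices to treat these. Note that $E_\pi[v\cdot\nabla f]=E_\pi f^2$. Let $F_l=N\bar f_l$.

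Describe a path by its initial points, its proposals and the labels of its discarded points. Let $\partial=\sum_{\theta\in S^{(0)}}v(\theta)\cdot\nabla_\theta$ act on the initial points only. Integration by parts against the path density gives

$$E[F_0F_k]=E\sum_{A_k}v\cdot\nabla f+E\Big[F_k\sum_{l=1}^kU_l\Big],\tag{11}$$

where

$$U_l=\partial\log\lambda_{x_l}+\Big(\partial\log\lambda_{y_l}-\sum_\theta p_\theta\,\partial\log\lambda_\theta\Big).$$

Both parts of $U_l$ are martingale differences. By (1), each of $x_l$ and $y_l$ is a proposal from a stationary state. The inverse covariance of such a state has bounded moments of each fixed order for large $N$. Formula (12) below therefore gives $EU_l^4\le N^C$. This justifies (11) and lets us ignore events of superpolynomially small probability.

By Lemma 6, the first term in (11) is $N\rho(T)E_\pi f^2+o(N)$. We show that the second is $o(N)$.

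Fix a step $l=\lfloor Nt\rfloor$ and a point $\theta\in S^+$. Let $\mu,\Sigma$ be the proposal parameters fitted to $S^+\setminus\theta$, and put $\hat\theta=\Sigma^{-1}(\theta-\mu)$. With sums over $\theta'\in A_{l-1}\setminus\theta$, define

$$\dot\mu=\frac1N\sum v(\theta'),\qquad\tilde w_j=\frac1N\sum v_j(\theta')(\theta'-\mu),\qquad j\le r.$$

In the diagonal case, keep only coordinate $j$ of $\tilde w_j$ and of the vectors $\omega_j,w_j$ below. Direct differentiation gives

$$\partial\log\lambda_\theta=\dot\mu\cdot\hat\theta+\sum_{j\le r}\big[\hat\theta_j(\tilde w_j\cdot\hat\theta)-(\Sigma^{-1}\tilde w_j)_j\big]-1_{\{\theta\in A_{l-1}\}}\,v(\theta)\cdot(\hat\theta-\theta).\tag{12}$$

Let $\Sigma_0$ be the covariance fitted to $S^{(l-1)}$. Then $\|\Sigma-\Sigma_0\|\prec s/N$, so each block of $\hat\theta-\Sigma_0^{-1}\theta$ has norm $O_\prec(N^{-1/4})$. The quantities $\hat\theta_j-\theta_j$ and the blockwise products $\mu\cdot\hat\theta$ obey the same bound. Indeed, they are affine in $\theta$, with coefficients of that size determined by $S^+\setminus\theta$. Set

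$$\omega_j=E_\pi[v_j(\theta)\theta],\qquad w_j=\Sigma_0^{-1}\frac1N\sum_{\theta'\in A_{l-1}}v_j(\theta')\theta'-\rho(t)\omega_j,$$

$$\epsilon=\Big|\frac1N\sum_{A_{l-1}}v-\rho(t)E_\pi v\Big|+\sum_j|w_j|.$$

Then $\epsilon$ is bounded w.o.p., and it is $o_P(1)$ by Lemma 6. Define a deterministic vector $a$ of bounded norm by

$$\langle\phi(\theta),a\rangle=E_\pi v\cdot\theta+\sum_j\big[\theta_j(\omega_j\cdot\theta)-(\omega_j)_j\big].$$

Equation (12) yields, w.o.p.,

$$|\partial\log\lambda_\theta-\rho(t)\langle\phi(\theta),a\rangle|\le C(1+|\theta^\parallel|)\Big(\epsilon+\sum_j|w_j\cdot\theta|\Big)+o(1).\tag{13}$$

At $\theta=x_l$, the right side tends to zero in mean square, because $x_l$ is conditionally Gaussian. At $\theta=y_l$, the only further term to check is

$$\sum_{\theta\in S^{(l-1)}}p_\theta(1+|\theta^\parallel|)^2(w_j\cdot\theta)^2\le\Big(N\sum_\theta p_\theta^2(1+|\theta^\parallel|)^4\Big)^{1/2}\Big(\frac1N\sum_\theta(w_j\cdot\theta)^4\Big)^{1/2}.$$

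The first bracket has bounded mean off a negligible event, by Lemma 1(b) and (e). The second is at most $C|w_j|^4(1+\|N^{-1}\sum\phi\phi^T\|)$, whose mean tends to zero by Lemma 1(a). These mean squares are also bounded uniformly in $l\le k$.

Define $z_l$ as in Appendix 3, now for the $N$-point chain. Orthogonality of martingale differences and dominated convergence give

$$E\Big(\sum_{l\le k}\big[U_l-N\rho(l/N)\langle z_l,a\rangle\big]\Big)^2=o(N).$$

Since $EF_k^2=O(N)$, we may make this replacement in (11) at a cost of $o(N)$. By (8), $N\langle z_l,a\rangle$ is the sum of a backward martingale difference and $\langle\phi(x_l)-\phi(y_l),a\rangle/N$. The first is orthogonal to $F_k$. The second contributes $O(\sqrt N)$ after summing over $l$. ∎

## Appendix 5: Proof of long-run efficiency

*Proof of Theorem 2.* For result (1), let $F(S)=\sqrt{N/m}\,M(S)$. For result (2), standardize $f$ and let $F(S)=N^{-1/2}\sum_Sf$. In both cases $F$ is a centered sum over points, $\|F\|_4\le C$, and $W$ is bounded below.

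Let $\mathsf P$ be the transition operator and $r_k=\langle F,\mathsf P^kF\rangle$. Then $0\le r_k\le r_0$, and Theorem 1 gives $r_{\lfloor Nt\rfloor}\to\rho(t)$. We must show that

$$\frac1N\sum_{|k|<K}\Big(1-\frac{|k|}K\Big)r_{|k|}\to\tau.$$

Fatou's lemma gives the lower bound. For the upper bound, define

$$R(\delta)=\langle F,(\delta+N(I-\mathsf P))^{-1}F\rangle=\frac1N\sum_{k\ge0}(1+\delta/N)^{-k-1}r_k.$$

It suffices to prove $\limsup R(1/K)\le\tau/2$. For fixed $\delta>0$ we already have $R(\delta)\to\int_0^\infty e^{-\delta t}\rho(t)\,dt\le\tau/2$.

### A product form for the transition rates

Let $x$, $y$ and the $N-1$ points of $B$ be independent draws from $\pi$. For a symmetric function $g$,

$$\mathcal E(g):=N\langle g,(I-\mathsf P)g\rangle=\frac N2E\big[c\,|g(B\cup x)-g(B\cup y)|^2\big],\qquad c=\frac{N\lambda_x\lambda_y}{\sum_\theta\lambda_\theta}.$$

Let $\chi(\theta)$ be $\langle\phi(x)+\phi(y),\phi(\theta)\rangle/N$, clipped to $[-N^{-1/4},N^{-1/4}]$. Set $\chi=0$ if $|\phi(x)|^2$ or $|\phi(y)|^2$ exceeds $2\gamma N$. Lemma 1 gives, w.o.p.,

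$$c=(1+o(1))\,\tilde c,\qquad\tilde c=W(x)W(y)e^{-\gamma}\prod_{\theta\in B}e^{\chi(\theta)}.$$

For every fixed $p$, we have $E_\pi e^{p\chi}=1+O(1/N)$ uniformly in $x,y$. Hence $\tilde c$ has bounded moments. Define $\tilde{\mathcal E}$ with $\tilde c$ in place of $c$. The exceptional event is negligible both for independent draws and for the stationary chain. Hölder's inequality therefore gives, for every $D$,

$$|\mathcal E(g)-\tilde{\mathcal E}(g)|\le o(1)\,\tilde{\mathcal E}(g)+O(N^{-D})\|g\|_4^2.\tag{14}$$

Given $x$ and $y$, the weight $\tilde c$ tilts $B$ to the product law $\nu^{\otimes(N-1)}$, where $\nu\propto e^\chi\pi$. Its total mass is bounded below, because $W$ is. Moreover, $\kappa:=\operatorname{Var}_\nu(d\pi/d\nu)\le C/N$ and $\|d\pi/d\nu\|_\infty\to1$.

### Smoothing

Fix $\beta\in(0,1)$. Let $T_\beta$ be the Markov operator that independently keeps each point with probability $\beta$ and otherwise redraws it from $\pi$.

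Consider first a function $g$ of one point, with $\nu$-mean $a$ and $\nu$-variance $b^2$. Then $|E_\pi g|\le|a|+\sqrt\kappa\,b$. For large $N$, also $\operatorname{Var}_\pi g\le b^2/\beta$. Cauchy–Schwarz gives

$$\|T_\beta g\|_{L^2(\nu)}^2\le(|a|+(1-\beta)\sqrt\kappa\,b)^2+\beta^2b^2\le(1+(1-\beta)\kappa)(a^2+b^2),$$

$$\|T_\beta g\|_{L^2(\pi)}^2\le(|a|+\sqrt\kappa\,b)^2+\beta b^2\le\Big(1+\frac\kappa{1-\beta}\Big)(a^2+b^2).$$

Norms of operators between Hilbert spaces multiply under tensor products. Also, $T_\beta g(B\cup x)-T_\beta g(B\cup y)$ equals $\beta$ times $T_\beta$ applied in $B$ to $g(B\cup x)-g(B\cup y)$. The first bound, and the second combined with the Efron–Stein inequality, thus give

$$\tilde{\mathcal E}(T_\beta g)\le e^{C(1-\beta)}\tilde{\mathcal E}(g),\qquad\operatorname{Var}(T_\beta g)\le C_\beta\,\tilde{\mathcal E}(g).\tag{15}$$

Now take $g=(1/K+N(I-\mathsf P))^{-1}F$, and write $R=R(1/K)$. We have

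$$\mathcal E(g)\le\langle F,g\rangle=R,\qquad\|g\|_4\le CK,$$

and $R\ge R(1)$ is bounded below. Since $K$ is polynomial in $N$, the last term of (14) is negligible for both $g$ and $T_\beta g$.

Because $F$ is a centered sum over points, $T_\beta F=\beta F$. Cauchy–Schwarz, (14) and (15) give, for fixed $\delta>0$,

$$\beta^2R^2=\langle F,T_\beta g\rangle^2\le R(\delta)\big(\mathcal E(T_\beta g)+\delta\|T_\beta g\|_2^2\big)\le R(\delta)\big(e^{C(1-\beta)}+\delta C_\beta+o(1)\big)R.$$

Hence $\limsup R\le\beta^{-2}(e^{C(1-\beta)}+\delta C_\beta)\,\tau/2$. Let $\delta\to0$ and then $\beta\to1$. ∎
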